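# The Facets of the Stable Set Polytope: Their Number, Their Coefficients, and the Reach of Clique Lifting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the largest number of facets of the stable set polytope of an $n$-vertex graph is $n!/2^{\Theta(n)}$, and that the largest coefficient of such a facet is $n^{n/2}/2^{\Theta(n)}$. In both respects, stable set polytopes are within a factor $2^{O(n)}$ of the most complicated 0/1-polytopes. We also settle whether the clique projection and lifting procedures of Corrêa, Delle Donne, Koch, and Marenco generate every facet. They do not, even for stability number three. However, their strengthened procedure generates an extension of every facet with right-hand side at most $d$ once $O(\log d)$ vertices are added to the graph. In particular, it generates $n!/2^{O(n)}$ different facets of a single polytope.

## 1. Introduction

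A set of vertices of a graph $G=(V,E)$ is *stable* if it contains no edge, and $\alpha(G)$ denotes the largest size of such a set. The convex hull of the characteristic vectors of the stable sets is the *stable set polytope* $STAB(G)$. Its facets are the strongest cuts available for the maximum stable set problem, and for the integer programs that contain it as a substructure.

Such cuts have been sought in two ways. One may fix a template, such as cliques, odd holes, or webs, and separate the corresponding family. Alternatively, one may use a procedure whose output has no prescribed form. Rossi and Smriglio [15] generate rank inequalities by projecting edges. Corrêa, Delle Donne, Koch, and Marenco [5] obtain weighted inequalities as well, by combining the clique projection of Lovász and Plummer [13] with the lifting of Xavier and Campêlo [16]. Their aim of replacing all templates by one procedure raises three questions. How many facets must such a procedure be able to produce? How large are their coefficients? Do clique projection and lifting produce them all?

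Little seems to be known about the first two questions. Maximal cliques can give exponentially many facets, but there are at most $2^n$ rank inequalities on $n$ vertices. Lower bounds on extension complexity, such as [11], cannot exceed $2^n$ either. Giles and Trotter [10] found facets with arbitrarily large coefficients, and Pêcher and Wagler [14] found facets with arbitrarily many distinct coefficients, in both cases for claw-free graphs. We know of no earlier superexponential lower bound for the number of facets of $STAB(G)$ or for their coefficients.

More is known for arbitrary 0/1-polytopes in $\mathbb R^n$. Bárány and Pór [2] proved that the number of facets can be superexponential. Castillo and Ferroni [3] recently constructed examples with $(n-O(\log n))!$ facets, close to the upper bound $O((n-2)!)$ of [9]. The matrices of Alon and Vũ [1] give coefficients of size $n^{n/2}/2^{O(n)}$ (see [17]). These constructions choose the vertices of the polytope freely, whereas a graph can only forbid pairs.

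In this article we answer the three questions.

- The maximum number of facets of $STAB(G)$ is $n!/2^{\Theta(n)}$ (Theorem 1). The maximum number of nontrivial facets is $\Theta(k)^n$ when $\alpha(G)\le k$, and $n^{\Theta(n)}$ for maximum degree three.
- The maximum facet coefficient is $n^{n/2}/2^{\Theta(n)}$ (Theorem 2).
- Some facets are generated by neither procedure of [5] (Theorem 3). After logarithmically many vertices are added, every nontrivial facet extends to one that the strengthened procedure generates (Theorem 4).

As in [3], our many facets come from the orderings of a set and a quadratic function of cardinality. Our large coefficients come from the matrices of [1]. The difficulty lies in the cost of encoding these objects in a graph. Spending $C$ vertices per coordinate divides the exponent by $C$, and we can afford only $O(n/\log n)$ purely auxiliary vertices. We therefore arrange the graph in levels of geometrically varying size, so that the vertices doing the encoding for one level are the useful coordinates of another.

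Section 2 recalls the procedures of [5], and Section 3 gives the lifting construction used for the extremal results. Sections 4 and 5 treat the number of facets and their coefficients. Section 6 studies which facets the procedures generate, and Section 7 lists some remaining questions.

## 2. The Stable Set Polytope and the Cut-Generating Procedures

We identify stable sets with their characteristic vectors, and write $x_W=\sum_{v\in W}x_v$ and $c(S)=\sum_{v\in S}c_v$. The maximum $c$-weight of a stable set of $G$ is $\alpha(G,c)$. Logarithms are in base 2.

A facet of $STAB(G)$ is *nontrivial* if it is not defined by some $x_v\ge0$. It then has a unique *primitive form* $c^\top x\le d$, in which $c\ge 0$ and $d>0$ are integral with no common divisor. Coefficients of facets refer to this form. A *root* of a valid inequality is a stable set satisfying it with equality. A valid inequality with $d>0$ defines a facet if and only if its roots linearly span $\mathbb R^V$. In particular, it remains facet-defining when isolated vertices are added.

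**Definition 1 (Clique projection [13]).** For a clique $W$ of $G$, the graph $G\mid W$ is obtained by joining all non-adjacent pairs $u,v$ with $W\subseteq N(u)\cup N(v)$.

The procedures of [5] start from $G_0=G$ and distinct sets $W_1,\dots,W_{r+1}$, where $W_t$ is a clique of $G_{t-1}$ and $G_t=G_{t-1}\mid W_t$. We call this a *projection sequence* of *depth* $r$. They set $g_r(x)=x_{W_{r+1}}-1$ and, for $t=r,\dots,1$,
$$g_{t-1}(x)=g_t(x)+\lambda_t(x_{W_t}-1),\qquad \lambda_t=\max\{g_t(S)\mid S\in\mathcal P_t\},$$
with $\max\emptyset=0$. The two procedures differ in the choice of $\mathcal P_t$.

- In the *basic procedure*, $\mathcal P_t$ consists of the stable sets of $G_{t-1}$ that miss $W_t$.
- In the *strengthened procedure*, $\mathcal P_t$ consists of the stable sets of $G$ that miss $W_t$ and have exactly one vertex in each of $W_1,\dots,W_{t-1}$.

The *generated* inequality $g_0(x)\le0$ has integer coefficients and is valid for $STAB(G)$ [5]. In the basic procedure, $g_t(x)\le0$ is moreover valid for $STAB(G_t)$ for every $t$. This follows by downward induction, since a stable set of $G_{t-1}$ that meets $W_t$ is stable in $G_t$.

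As an illustration, take the 5-cycle $o,u,v,v',u'$. Projecting $\{v,v'\}$ adds the edge $uu'$, and lifting the triangle $\{o,u,u'\}$ gives the odd hole inequality.

**Lemma 1.** *Let $W_1,\dots,W_{r+1}$ be a projection sequence, and suppose that*
$$g(x)=x_{W_{r+1}}-1+\sum_{t=1}^r\mu_t(x_{W_t}-1)\le0$$
*is valid for $STAB(G)$. If it has a root in each set $\mathcal P_t$ of the strengthened procedure, then that procedure generates it.*

*Proof.* Suppose that $\lambda_j=\mu_j$ for all $j>t$. On $\mathcal P_t$ we have $g=g_t-\mu_t$, and the maximum of $g$ there is $0$. Hence $\lambda_t=\mu_t$. ∎

## 3. Lifting from a Clique of Selectors

Let $H$ be a graph and let $\mathcal U$ be a family of subsets of $V(H)$, called *tests*. The graph $H^{\mathcal U}$ is obtained by adding a clique $W=\{p_U\mid U\in\mathcal U\}$ of *selectors*. Each $p_U$ is joined to the vertices of $V(H)\setminus U$ that have a neighbor in $U$. For positive weights $c$ on $V(H)$, consider the inequality
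$$\sum_{v\in V(H)}c_vx_v+\sum_{U\in\mathcal U}\big(\alpha(H,c)-\alpha(H-N(p_U),c)\big)x_{p_U}\le\alpha(H,c).\tag{1}$$
It is a lifting from the face $x_W=1$ in the sense of [16].

**Definition 2.** A vector $c'\in\mathbb R^{V(H)}$ *follows* $c$ if, for each test $U$, all stable sets of maximum $c$-weight in $H[U]$ have the same $c'$-weight.

**Lemma 2.** *Inequality (1) is valid for $STAB(H^{\mathcal U})$. If an equation holds at all its roots, then the coefficients of that equation on $V(H)$ follow $c$. If only multiples of $c$ follow $c$, then (1) defines a facet.*

*Proof.* Validity holds because a stable set contains at most one selector. The graph $H-N(p_U)$ is the disjoint union of $H[U]$ and another graph, in which we fix a maximum weight stable set $T$. For every maximum weight stable set $S$ of $H[U]$, the set $S\cup T\cup\{p_U\}$ is a root. This proves the second assertion.

Now suppose that an equation holds at all roots and has coefficients $\mu c$ on $V(H)$. A maximum weight stable set of $H$ is a root, so the right-hand side is $\mu\,\alpha(H,c)$. A root containing $p_U$ then shows that the coefficient of $p_U$ is $\mu$ times that in (1). ∎

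Weights can be prescribed on a small set of vertices at little cost.

**Lemma 3.** *Let $Z\subseteq V(H)$ carry positive integer weights $w_v<2^k$. One can add a set $Y$ of $3k$ vertices with no neighbors outside $Z'=Z\cup Y$, extend $w$ to positive integers on $Y$ with $w_a=1$ for some $a\in Y$, and add at most $|Z|+3k$ tests contained in $Z'$, so that the following holds. If $c=w$ on $Z'$ and $c'$ follows $c$, then $c'=c'_a\,w$ on $Z'$.*

*Proof.* For $0\le i<k$, add vertices $a_i,a'_i,e_i$ of weight $2^i$, and let $a=a_0$. Join $e_i$ to $a_i,a'_i$ and, if $i\ge1$, to $a_{i-1},a'_{i-1}$. Join each $v\in Z$ to the set $A_v$ of vertices $a_i$ given by the binary expansion of $w_v$. The tests are
$$\{e_i,a_i\},\qquad\{e_i,a_i'\},\qquad\{e_i,a_{i-1},a'_{i-1}\},\qquad\{v\}\cup A_v.$$
Each induces a star whose center weighs as much as its leaves together. The same equalities must hold for $c'$, and they determine $c'$ on $Z'$ from $c'_a$. ∎

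## 4. The Number of Facets

### 4.1. The Counting Graph

We use the following circuit for adding $b$ bits. Begin with $b$ input wires of *value* 1. While three unused wires have the same value $s$, feed them to a full adder, which creates a sum wire of value $s$ and a carry wire of value $2s$.

Each step lowers the number of unused wires by one and preserves their total value. Hence there are at most $b-1$ adders. The wires left unused, called *outputs*, number at most $2(\log b+1)$, and their values $s_o$ add up to $b$. If $z_o$ is the bit carried by output $o$, then $\sum_o s_oz_o$ is the number of inputs equal to 1.

Let $\varepsilon,M,M'$ be positive integers with $M\ge2b\varepsilon$ and $M'\ge2bM$. The *counting graph* $K=K(b,\varepsilon,M,M')$ is the conflict graph of the circuit, in the manner of [8]. Its vertices are partial assignments of bits to wires. They come in groups and carry weights $w$.

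- Each adder has a group of eight *adder vertices*, the correct assignments to its five wires. They have weight $M'$.
- Each ordered pair $(o,o')$ of outputs, possibly equal, has a group of *output vertices*, consisting of all assignments to these wires. With $\delta$ the Kronecker symbol, their weights are
$$M'-\big(Ms_o\delta_{oo'}-\varepsilon s_os_{o'}\big)z_oz_{o'}>0.$$

Two vertices are adjacent if they disagree on a wire, so each group is a clique. A wire belongs to at most two adders. Hence the adder vertices induce a graph of maximum degree at most $7+5\cdot8=47$, which is 48-colorable.

To *attach* a stable set $B$ with $|B|\le b$ to $K$, assign distinct inputs to its vertices, and join each $v\in B$ to the vertices of $K$ that give its input the bit 0. The next lemma allows the weights on $K$ to be perturbed, which will let us use the vertices of $K$ a second time.

**Lemma 4.** *Let $B$ be attached to $K$, and let $c$ be integer weights on $K$ with $\sum_{v\in V(K)}|c_v-w_v|\le\varepsilon/4$. For every ordering $v_1,\dots,v_k$ of $B$, one can extend $c$ to positive integers on $B$ so that:*

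*(a) $|c_{v_i}-(M-(2i-1)\varepsilon)|\le\varepsilon/2$ for $1\le i\le k$;*

*(b) for $0\le i\le k$, some maximum weight stable set of the graph on $B\cup V(K)$ meets $B$ exactly in $S_i=\{v_1,\dots,v_i\}$.*

*Proof.* Let $\tau$ be the number of groups. Put $\psi(j)=Mj-\varepsilon j^2$, which is nondecreasing on $[0,b]$, and let $S\subseteq B$.

The stable sets of $K-N(S)$ that meet all groups correspond to the evaluations of the circuit in which the inputs of $S$ equal 1. An evaluation with $j$ inputs equal to 1 has $w$-weight $\tau M'-\psi(j)$. A stable set missing a group has $w$-weight at most $(\tau-1)M'+\varepsilon b^2\le\tau M'-Mb$. Therefore
$$\alpha(K-N(S),w)=\tau M'-\psi(|S|).$$
The number $h(S)=\alpha(K-N(S),c)$ differs from this by at most $\varepsilon/4$. Thus, for $v\in B\setminus S$,
$$\big|h(S)-h(S\cup\{v\})-\big(M-(2|S|+1)\varepsilon\big)\big|\le\varepsilon/2.\tag{2}$$

Define $c_{v_i}=h(S_{i-1})-h(S_i)$. Then (2) gives (a) and positivity. If $S$ is a proper subset of $S_{i-1}$, it also gives
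$$h(S)-h(S\cup\{v_i\})\ge M-(2i-3)\varepsilon-\varepsilon/2>c_{v_i}.$$
Inserting the elements of any $S\subseteq B$ in increasing order of index, we obtain $c(S)+h(S)\le h(\emptyset)$, with equality for each $S_i$. This is (b). ∎

The weights in this proof are those of Edmonds' greedy algorithm [7] for the submodular function $h(\emptyset)-h$.

### 4.2. Graphs with Almost Factorially Many Facets

**Theorem 1.** *For all sufficiently large $n$, there is a graph with $n$ vertices and $O(n)$ edges whose stable set polytope has at least $n!/257^n$ nontrivial facets, each with right-hand side $2^{O(\log^2n)}$. Conversely, for every $n$-vertex graph $G$, the number of nontrivial facets of $STAB(G)$ is at most*
$$\min\{6\cdot0.99^n\,n!,\ \alpha(G)^n\}.$$

*Proof.* The upper bounds are volume estimates, given in Appendix A. We prove the lower bound.

*Step 1: The graph.* Let $m$ be large, $L=\lfloor\log m\rfloor+1$, and $R=m^3$. For $0\le\ell\le L$, put
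$$m_\ell=\lfloor m/2^\ell\rfloor,\qquad\varepsilon_\ell=R^{L-\ell},\qquad M_\ell=R^{L+1+\ell}.$$
We build disjoint sets $X_\ell$ of size $m_\ell$, each inducing a 48-colorable graph. The set $X_0$ is stable.

Given $X_\ell$ with $\ell<L$, let $b_\ell=\lceil m_\ell/16\rceil$. Split the color classes of $X_\ell$ into at most $48+16=64$ stable *blocks* of size at most $b_\ell$. Attach all of these blocks to a single new counting graph
$$K_{\ell+1}=K(b_\ell,\varepsilon_\ell,M_\ell,M_{\ell+1}).$$
It has at most $8(b_\ell-1)\le m_{\ell+1}$ adder vertices. Let $X_{\ell+1}$ consist of them, together with enough new isolated vertices to reach size $m_{\ell+1}$. Note that $X_L=\emptyset$.

Let $Z$ be the set of all output vertices. It has $O(\log^3m)$ elements, of weights $2^{O(\log^2m)}$. Apply Lemma 3 to $Z$, and call the resulting graph $H$. The family $\mathcal U$ consists of the tests of that lemma, together with the set $B\cup V(K_{\ell+1})$ for each block $B$ of each $X_\ell$. Then $H^{\mathcal U}$ has $N+O(\log^3m)$ vertices, where
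$$N=\sum_\ell m_\ell=2m-O(\log m).$$

*Step 2: The weights.* Choose an arbitrary ordering of every block. Put $c=w$ on $Z'$, and define $c$ on $X_\ell$ for $\ell=L-1,\dots,0$ by applying Lemma 4 to each block.

The hypothesis of the lemma holds. Indeed, by (a) at level $\ell+1$, each adder vertex of $K_{\ell+1}$ has $c$-weight within $2m\varepsilon_{\ell+1}$ of $M_{\ell+1}$. The total deviation on $K_{\ell+1}$ is therefore at most
$$2m^2\varepsilon_{\ell+1}=2\varepsilon_\ell/m\le\varepsilon_\ell/4.$$

*Step 3: The facets.* Let $c'$ follow $c$, and put $c''=c'-c'_ac$. By Lemma 3, $c''$ vanishes on $Z'$. Suppose that it vanishes on $X_{\ell+1}$, and hence on $K_{\ell+1}$. For each block of $X_\ell$, Lemma 4(b) gives $c''(S_i)=c''(S_0)=0$ for all $i$. So $c''$ vanishes on $X_\ell$. By downward induction $c''=0$, and (1) defines a facet by Lemma 2.

This inequality is integral with $c_a=1$, so it is in primitive form. Its right-hand side is $2^{O(\log^2m)}$. By Lemma 4(a), its coefficients strictly decrease along the ordering of each block. Different choices of orderings thus give different facets.

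*Step 4: Counting.* A multinomial coefficient with at most 64 parts of total size $m_\ell$ is at most $64^{m_\ell}$. Moreover,
$$\frac{N!}{\prod_\ell m_\ell!}=\prod_\ell\binom{m_\ell+m_{\ell+1}+\cdots}{m_\ell}\le\prod_\ell2^{2m_\ell}=4^N.$$
The number of facets obtained is therefore
$$\prod_B|B|!\ \ge\ \prod_\ell\frac{m_\ell!}{64^{m_\ell}}\ \ge\ \frac{N!}{256^N}.$$
Take $m=\lfloor(n-\log^4n)/2\rfloor$, and add isolated vertices to reach $n$ vertices. Since $N=n-O(\log^4n)$, this number is at least $n!/257^n$ for large $n$.

It remains to count edges. A vertex of $X_\ell$ has $O(1)$ neighbors in $X_\ell\cup X_{\ell+1}$, and none in later levels. A vertex of $Z'$ has $O(1)$ neighbors in $V(H)\setminus Z'$. So $H$ has $O(m)$ edges. The selector of a block of $X_\ell$ has its neighbors in $H$ inside $X_{\ell-1}\cup\dots\cup X_{\ell+2}\cup Z'$, which gives $O(m)$ edges over all blocks. The remaining edges at selectors number $(\log m)^{O(1)}$. ∎

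**Corollary 1.** *There is a constant $C$ such that, for all $1\le k\le n$, the maximum number of nontrivial facets of $STAB(G)$ over $n$-vertex graphs with $\alpha(G)\le k$ lies between $(k/C)^n$ and $k^n$.*

*Proof.* Theorem 1 gives the upper bound. It also gives a constant $C'$ such that, for every $s\ge1$, some $s$-vertex graph has at least $(s/C')^s$ nontrivial facets. Write $n$ as a sum of integers between $k/4$ and $k$, and take the complete join of the corresponding graphs. Its stability number is at most $k$.

As in [4], choose a nontrivial facet of each part, scale its right-hand side to 1, and add the left-hand sides. The sum is at most 1 on every stable set, and its roots span $\mathbb R^n$. This gives at least $(k/(4C'))^n$ facets. ∎

**Corollary 2.** *The maximum number of facets of $STAB(G)$ over $n$-vertex graphs of maximum degree at most three is $n^{\Theta(n)}$.*

*Proof.* In the graph of Theorem 1, replace each vertex of degree $\delta\ge2$ by a path on $2\delta-1$ vertices, and give one of its edges to each vertex in odd position. The new graph has maximum degree at most three and $O(n)$ vertices. The face on which the edge inequalities of all these paths are tight is affinely isomorphic to the original polytope. A polytope has at least as many facets as any of its faces. ∎

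## 5. The Size of the Coefficients

We use the following theorem of Alon and Vũ [1] (see also [17]). *There is a constant $C$ such that, for every $b\ge2$, some invertible $b\times b$ matrix with entries in $\{0,1\}$ has an inverse with an entry of absolute value at least $b^{b/2}/C^b$.*

**Lemma 5.** *Let $A$ be an invertible 0/1 matrix of order $b\ge2$ whose inverse has an entry of absolute value $\chi>0$. If $z\in\mathbb R^b$ has a zero coordinate, then its coordinates can be permuted so that $\|A^{-1}z\|_\infty\ge\chi\|z\|_\infty/2$.*

*Proof.* Let $\rho$ be a row of $A^{-1}$ with $|\rho_j|=\chi$. It is orthogonal to some column of $A$, which is a nonzero 0/1 vector. Hence $\rho_j\rho_{j'}\le0$ for some $j'$, and $|\rho_j-\rho_{j'}|\ge\chi$. Place a zero coordinate of $z$ and one of largest absolute value in positions $j$ and $j'$. Exchanging them changes $\rho z$ by at least $\chi\|z\|_\infty$, so one of the two arrangements works. ∎

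**Theorem 2.** *The largest coefficient of a facet of $STAB(G)$, over all $n$-vertex graphs $G$, is $n^{n/2}/2^{\Theta(n)}$.*

*Proof.* By Cramer's rule, each coefficient is at most the largest determinant of an $n\times n$ matrix with entries in $\{0,1\}$. Hadamard's bound for such matrices is $(n+1)^{(n+1)/2}/2^n$. We turn to the lower bound.

*Step 1: The graph.* For large $m$, define $N_0<\dots<N_L=m$ by $N_{t-1}=\lceil N_t/2\rceil$ and $N_0\in\{2,3\}$. Put $b_t=N_t-N_{t-1}$, so that $2\le b_t\le N_{t-1}$. Take disjoint sets $B_0,\dots,B_L$ with $|B_0|=N_0$ and $|B_t|=b_t$ for $t\geq 1$, and let $Q_t=B_0\cup\dots\cup B_t$.

We construct a graph and two weight vectors, $w$ and $y$. On $B_t$ let $w=m^{L-t}$. Fix $v^*\in B_0$ and put $y_{v^*}=1$. The vector $y$ is zero on the rest of $B_0$ and on all vertices added outside $Q_L$. For $t=1,\dots,L$, let $b=b_t$, let $A$ be an Alon–Vũ matrix of order $b$, and proceed as follows.

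1. Choose $b$ vertices of $Q_{t-1}$, including one with $y=0$ and one with $|y|$ maximum. Order them as $q_1,\dots,q_b$ according to Lemma 5. Join $q_i$ to the subset of $B_t$ given by row $i$ of $A$. Define $y$ on $B_t$ as $A^{-1}(y_{q_1},\dots,y_{q_b})^\top$.
2. Add a stable set $P_t$ with one vertex of $w$-weight $2^j$ for each power $2^j\le m^L$. Let $I_t=B_t\cup P_t$, a stable set. Since $w(B_t)\le w_{q_i}\le m^L$, we can join $q_i$ to a subset of $P_t$ so that $w(N(q_i)\cap I_t)=w_{q_i}$.
3. Add $\lceil\log b\rceil$ disjoint edges, whose ends form a set $J_t$ and have $w$-weight $m^{L+2}$. Choose distinct sets $T_1,\dots,T_b$, each consisting of one end of every such edge. Join $q_i$ to $J_t\setminus T_i$.
4. Declare $U_t=\{q_1,\dots,q_b\}\cup I_t\cup J_t$ to be a test.

By construction, both $w$ and $y$ satisfy the equations
$$c'_{q_i}=c'(N(q_i)\cap I_t),\qquad i=1,\dots,b.\tag{3}$$

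Apply Lemma 3 with $Z$ the union of $B_0\setminus\{v^*\}$ and all $P_t$ and $J_t$. We obtain a graph $H$ and a family $\mathcal U$ of tests such that $H^{\mathcal U}$ has $m+O(\log^3m)$ vertices.

Since $m!/(N_0!\prod_t b_t!)=\prod_t\binom{N_t}{b_t}\le\prod_t 8^{b_t}\le8^m$, Lemma 5 gives
$$\|y\|_\infty\ge\prod_{t=1}^L\frac{b_t^{b_t/2}}{2C^{b_t}}\ge\frac{m^{m/2}}{2^{O(m)}}.\tag{4}$$

*Step 2: The vectors that follow $c$.* Let $c=w+\eta y$, with $\eta>0$ so small that $c>0$ and $c(Q_L)<m^{L+2}$. We claim that the sets
$$T_i\cup I_t\qquad\text{and}\qquad T_i\cup\{q_i\}\cup(I_t\setminus N(q_i))$$
are maximum weight stable sets of $H[U_t]$. They are stable, and they have equal weight by (3). A stable set missing one of the edges in $J_t$ is lighter, because $c(Q_L)<m^{L+2}$. A stable set meeting all these edges contains at most one $q_j$. Replacing $q_j$ by $N(q_j)\cap I_t$ preserves its weight, which is therefore at most $c(T_i)+c(I_t)$. This proves the claim.

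Consequently, every $c'$ that follows $c$ satisfies (3). Put $\mu=c'_a$ and $\nu=c'_{v^*}-w_{v^*}c'_a$. By Lemma 3, the vector $c'-\mu w-\nu y$ vanishes on $Z'\cup B_0$. It satisfies (3), and the matrices $A$ are invertible, so it vanishes on $B_1,\dots,B_L$ in turn. Thus
$$c'=\mu w+\nu y.$$

*Step 3: A facet with a large coefficient.* Inequality (1) for $c$ supports $STAB(H^{\mathcal U})$. It is therefore a nonnegative combination of facet-defining inequalities, each tight at all its roots. The quantity $\nu$ is a linear function of the coefficients, and it equals $\eta\ne0$ for (1). Hence one of these facets, written with coprime integer coefficients $c'$, has $\nu\neq0$ and so $|\nu|\ge1$.

By Lemma 2 and Step 2, every $v\in Q_L$ satisfies
$$|c'_v|+m^L|c'_a|\ \ge\ |c'_v-\mu w_v|\ \ge\ |y_v|.$$
Since $m^L=2^{O(\log^2m)}$, (4) shows that some coefficient is at least $m^{m/2}/2^{O(m)}$. Finally, take $m=\lfloor n-\log^4n\rfloor$ and add isolated vertices. ∎

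## 6. On the Strength of the Cut-Generating Procedures

### 6.1. Facets That Are Not Generated

When the stability number is bounded, large coefficients require many lifting steps. We show that a graph with small cliques may not provide enough of them.

**Theorem 3.** *There are infinitely many graphs $G$ with $\alpha(G)=3$ such that some nontrivial facet of $STAB(G)$ is generated by neither the basic nor the strengthened procedure, at any depth.*

*Proof.* *Step 1: The graph.* Let $n=5(L+1)$ be large. Let $\Gamma$ have the vertices $(i,j)$, with *level* $0\le i\le L$ and $j\in\mathbb Z_5$. Join $(i,j)$ to $(i,j+1)$ and, if $i<L$, to $(i+1,2j)$ and $(i+1,2j+1)$. The maximum degree is at most 6. The triangles are exactly the sets
$$\{(i,j),\,(i+1,2j),\,(i+1,2j+1)\}.$$
They are edge-disjoint, and every edge inside a positive level lies in one of them.

Add each missing edge independently with probability $n^{-3/4}$. The expected number of new triangles is $O(n^{3/4})$. By the union bound, with probability tending to 1 there is no stable set of size $\lceil3n^{3/4}\ln n\rceil$. Take an outcome with no such set and with $O(n^{3/4})$ new triangles, and delete an added edge from each new triangle. Each deletion raises the stability number by at most one.

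Let $G$ be the complement of the resulting graph. Its cliques have size $O(n^{3/4}\log n)$, its stable triples are the triangles of $\Gamma$, and $\alpha(G)=3$.

*Step 2: The facet.* Put $\gamma_0=1/2$ and $\gamma_{i+1}=(1-\gamma_i)/2$. Then $0<\gamma_i<1/2$ for $i\ge1$, and $\gamma_i$ has denominator $2^{i+1}$ in lowest terms. The inequality
$$\sum_{i,j}\gamma_ix_{(i,j)}\le1\tag{5}$$
is valid. Its roots are the stable triples and the five edges of $\Gamma$ in level 0; no chord of that level survives, since it would create a triangle. Each vertex thus lies in at most three roots. A vector orthogonal to all roots vanishes on the levels $0,1,\dots,L$ in turn, because each level is an odd cycle. So (5) defines a facet.

*Step 3: Many lifting steps are needed.* Suppose that one of the procedures generates a positive multiple of (5). Let
$$\sigma_t=\max\{|g_t(S)|: |S|\le1\}.$$
Then $\sigma_r=1$, while $\sigma_0\ge2^{L+1}=2^{n/5}$ because $g_0$ is integral. Since $g_t$ is affine, $|g_t(S)|\le5\sigma_t$ whenever $|S|\le3$. Thus $|\lambda_t|\le5\sigma_t$ and $\sigma_{t-1}\le6\sigma_t$.

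Call $t$ *active* if $\sigma_{t-1}>\sigma_t$. At least $n/(5\log 6)$ indices are active. For each of them $\lambda_t\ne0$, so there is $S_t\in\mathcal P_t$ with $g_t(S_t)=\lambda_t$, that is, with $g_{t-1}(S_t)=0$. If $S_t$ has exactly one vertex in each of $W_1,\dots,W_{t-1}$, then $g_0(S_t)=0$, and $S_t$ is a root of (5).

*Step 4: Few lifting steps are possible.* We claim that the sets $S_t$, for active $t\ge2$, are distinct, and that each is contained in a root meeting $W_1$. For the strengthened procedure this is immediate: the families $\mathcal P_t$ are disjoint, and each $S_t$ is such a root.

Consider the basic procedure. If $\lambda_t\le0$, then $g_t(S)\le g_{t-1}(S)\le0$ for $|S|\le1$, and $t$ is not active. For active $t$ we thus have $g_t(S_t)>0$. Hence $S_t$ is stable in $G_{t-1}$ but not in $G_t$. These sets are therefore distinct, and each has at least two elements.

If $S_t$ meets all of $W_1,\dots,W_{t-1}$, it meets each exactly once and is a root meeting $W_1$. Otherwise, let $j<t$ be the first index with $S_t\cap W_j=\emptyset$, and take distinct $u,v\in S_t$. They are non-adjacent in $G_j$, so some $z\in W_j$ is adjacent to neither in $G_{j-1}$. Then $\{u,v,z\}$ is a stable triple of $G$, and hence a root. Distinct stable triples share at most one vertex, so $S_t=\{u,v\}$. This root meets $W_1$: in $z$ if $j=1$, and in $S_t$ otherwise. The claim follows.

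At most $3|W_1|$ roots meet $W_1$, and each has at most eight subsets. So at most $24|W_1|+1=o(n)$ indices are active, contradicting Step 3. ∎

### 6.2. Generating Every Facet in a Slightly Larger Graph

The missing lifting steps can be supplied by a few extra vertices. Let $D_0$ be a single vertex $o$ of weight 1. Obtain $D_{i+1}$ from $D_i$ by adding a path $u_iv_iv'_iu'_i$ of vertices of weight $2^i$, and joining $u_i$ and $u'_i$ to all of $D_i$. This is Chvátal's substitution [4] of $D_i$ into a 5-cycle.

**Lemma 6.** *The maximum weight of a stable set of $D_i$ is $2^i$, and the stable sets of this weight span $\mathbb R^{V(D_i)}$.*

*Proof.* We use induction, the case $i=0$ being clear. A stable set of $D_{i+1}$ uses at most two positions of the 5-cycle, each contributing at most $2^i$. Equality holds for $\{u_i,v'_i\}$, $\{v_i,u'_i\}$, $\{u_i,u'_i\}$, and for $S\cup\{v_i\}$ and $S\cup\{v_i'\}$ with $S$ optimal in $D_i$. Since the cycle is odd, a vector orthogonal to all these sets vanishes on the path and is orthogonal to every such $S$. It is therefore zero. ∎

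For a graph $H$ and $k\ge1$, define $H^{[k]}$ as follows. Start from the complete join of $H$ and $D_k$. For $0\le i<k$, add a vertex $z_i$ adjacent to $v_i$ and to the neighbors of $v_i$ in $D_k$. Finally, add two adjacent vertices $s,s'$, both joined to all of $H$ and to every $z_i$.

In total $5k+3$ vertices are added. The face of $STAB(H^{[k]})$ on which all $x_{z_i}=1$ is a copy of $STAB(H)$.

**Theorem 4.** *Let $H$ be any graph, and let $c^\top x\le d$ be a nontrivial facet of $STAB(H)$ in primitive form, with $d<2^k$. The strengthened procedure generates, at depth $k+1$, a facet of $STAB(H^{[k]})$ whose restriction to this copy of $STAB(H)$ is $c^\top x\le d$.*

*Proof.* Write $2^k-d=\sum_{i\in J}2^i$. Let $\hat c$ equal $c$ on $H$, the weights above on $D_k$, $2^i$ on $z_i$ for $i\in J$, and zero elsewhere. The inequality $\hat c^\top x\le2^k$ has the required restriction.

*It is valid.* A stable set missing $D_k$ has weight at most $d+(2^k-d)$. A stable set meeting $D_k$ misses $H$. Dropping $s,s'$ from it and replacing each $z_i$ by $v_i$ gives a stable set of $D_k$ of at least the same weight, so Lemma 6 applies.

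*It defines a facet.* Let $c'$ be orthogonal to all roots. By Lemma 6, it vanishes on $D_k$. The set $\{o,v_0,\dots,v_{k-1}\}$ is a root. It remains one if we add $s$ or $s'$, or replace $v_i$ by $z_i$ for some $i\in J$. So $c'$ vanishes on these vertices too.

For every root $S$ of $c^\top x\le d$, the set $S\cup\{z_i\mid i\in J\}$ is a root, and any other $z_i$ may be added to it. Hence $c'$ vanishes on the remaining $z_i$ and is orthogonal to every such $S$. Thus $c'=0$.

*It is generated.* Let $Y_i$ be the set of vertices of $V(H)\cup\{z_0,\dots,z_{k-1}\}$ whose coefficient has $2^i$ in its binary expansion. All these coefficients are less than $2^k$. Define
$$C_i=\{v_i,v'_i\}\cup\{u_j,u'_j\mid j>i\}\cup Y_i,\qquad C^*=\{o\}\cup\{u_j,u'_j\mid0\le j<k\}.$$

We check that $\{s,s'\},C_{k-1},\dots,C_0,C^*$ is a projection sequence. Projecting $\{s,s'\}$ makes every vertex of every $Y_i$ adjacent to all other vertices. After this, the only pairs in $C_i$ that can be non-adjacent are the pairs $u_ju'_j$ with $j>i$. Since $C_j\subseteq N(u_j)\cup N(u_j')$ when $C_j$ is projected, each of these pairs has already been joined. The same argument applies to $C^*$.

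As $1+\sum_{i<j}2^i=2^j$, we have
$$\hat c^\top x-2^k=(x_{C^*}-1)+\sum_{i=0}^{k-1}2^i(x_{C_i}-1)+0\cdot(x_{\{s,s'\}}-1).$$
The root $\{o,v_0,\dots,v_{k-1}\}$ misses $\{s,s'\}$. For each $i$, the root $\{s,u_i,u'_i\}\cup\{v_j\mid j>i\}$ misses $C_i$ and has exactly one vertex in each earlier set of the sequence. Lemma 1 completes the proof. ∎

**Corollary 3.** *For all sufficiently large $n$, there is an $n$-vertex graph on which the strengthened procedure generates $n!/2^{O(n)}$ different facets at depth $O(\log^2n)$.*

*Proof.* Apply Theorem 4 to the graph of Theorem 1 on $n-5k-3$ vertices, with $k=\lceil C\log^2n\rceil$ for a sufficiently large constant $C$. The graph $H^{[k]}$ does not depend on the facet, and facets with different restrictions are different. ∎

There are at most $2^{n(r+1)}$ projection sequences of depth $r$, so depth $\Omega(\log n)$ is necessary in Corollary 3.

## 7. Conclusions

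Forbidding pairs of variables is enough to come within a factor $2^{O(n)}$ of the largest number of facets, and of the largest coefficients, of any 0/1-polytope. For the number of facets, Theorem 1 and [3] show that an exponential loss is unavoidable. In the graphs of Theorem 1, inequalities with bounded coefficients account for a vanishing fraction of the facets. Clique projection and lifting can miss some facets, but they reach all of them after a small extension of the graph.

The exponential constants in Theorems 1 and 2 remain to be determined, and we have not optimized them. Theorem 4 builds its projection sequence from the facet and so does not give a separation algorithm. It would be interesting to know whether adding its auxiliary vertices improves the separation heuristics of [5].

## References

[1] N. Alon and V. H. Vũ. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combin. Theory Ser. A*, 79:133–160, 1997.

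[2] I. Bárány and A. Pór. On 0-1 polytopes with many facets. *Adv. Math.*, 161:209–228, 2001.

[3] F. Castillo and L. Ferroni. Almost factorial many facets for 0/1-polytopes. arXiv:2608.27247, 2026.

[4] V. Chvátal. On certain polytopes associated with graphs. *J. Combin. Theory Ser. B*, 18:138–154, 1975.

[5] R. C. Corrêa, D. Delle Donne, I. Koch, and J. Marenco. General cut-generating procedures for the stable set polytope. arXiv:1512.08757, 2015.

[6] M. E. Dyer, Z. Füredi, and C. McDiarmid. Volumes spanned by random points in the hypercube. *Random Structures Algorithms*, 3:91–106, 1992.

[7] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, pages 69–87. Gordon and Breach, 1970.

[8] U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *J. ACM*, 43:268–292, 1996.

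[9] T. Fleiner, V. Kaibel, and G. Rote. Upper bounds on the maximal number of facets of 0/1-polytopes. *European J. Combin.*, 21:121–130, 2000.

[10] R. Giles and L. E. Trotter. On stable set polyhedra for $K_{1,3}$-free graphs. *J. Combin. Theory Ser. B*, 31:313–326, 1981.

[11] M. Göös, R. Jain, and T. Watson. Extension complexity of independent set polytopes. *SIAM J. Comput.*, 47:241–269, 2018.

[12] U. H. Kortenkamp, J. Richter-Gebert, A. Sarangarajan, and G. M. Ziegler. Extremal properties of 0/1-polytopes. *Discrete Comput. Geom.*, 17:439–448, 1997.

[13] L. Lovász and M. D. Plummer. *Matching Theory*. North-Holland, 1986.

[14] A. Pêcher and A. K. Wagler. On facets of stable set polytopes of claw-free graphs with stability number 3. *Discrete Math.*, 310:493–498, 2010.

[15] F. Rossi and S. Smriglio. A branch-and-cut algorithm for the maximum cardinality stable set problem. *Oper. Res. Lett.*, 28:63–74, 2001.

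[16] A. S. Xavier and M. B. Campêlo. A new facet generating procedure for the stable set polytope. *Electron. Notes Discrete Math.*, 37:183–188, 2011.

[17] G. M. Ziegler. Lectures on 0/1-polytopes. In *Polytopes: Combinatorics and Computation*, pages 1–41. Birkhäuser, 2000.

## Appendix A. Proof of the Upper Bounds in Theorem 1

We combine Bárány's volume argument (see [12]) with an estimate in the spirit of [6].

The pyramids with apex $0$ over the nontrivial facets have disjoint interiors. Each contains a full-dimensional lattice simplex, and so has volume at least $1/n!$. They all lie in $\{x\ge0\mid x_V\le\alpha(G)\}$, whose volume is $\alpha(G)^n/n!$. This gives the bound $\alpha(G)^n$.

For the other bound, a nontrivial facet with support $U$ restricts to a facet of $STAB(G[U])$ with positive coefficients. The roots of the latter are maximal stable sets of $G[U]$. Let $m=|U|$, and let $P\subseteq\mathbb R^U$ be the convex hull of $0$ and these maximal stable sets. By the pyramid argument, at most $m!\operatorname{vol}(P)$ nontrivial facets have support $U$.

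Take a maximal matching of $G[U]$, with $\nu$ edges. Its edge inequalities give
$$\operatorname{vol}(P)\le2^{-\nu}.$$
The unmatched vertices form a stable set, so a maximal stable set is determined by its matched vertices. Hence $P$ has at most $3^\nu+1$ vertices.

Let $x$ be uniformly distributed in $[0,1]^U$, and put $y_i=x_i-1/2$. If $x\in P$, then $(v-x)^\top y\ge0$ for some vertex $v$ of $P$. For fixed $v$, this is a sum of $m$ independent terms $\pm y_i/2-y_i^2$, each with mean $-1/12$ and values in $[-1/2,1/16]$. By Hoeffding's inequality, the sum is nonnegative with probability at most $e^{-m/25}$. Thus
$$\operatorname{vol}(P)\le2\cdot3^\nu e^{-m/25}.$$

Using the first estimate when $\nu\ge m/45$ and the second otherwise, we get $\operatorname{vol}(P)\le2\cdot0.99^m$. The number of nontrivial facets is therefore at most
$$\sum_{m=1}^n\binom nm\,m!\cdot2\cdot0.99^m\ \le\ 2e^{1/0.99}\cdot0.99^n\,n!\ \le\ 6\cdot0.99^n\,n!.\qquad∎$$
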